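# Time-dependent binary branching: oscillating avalanches from the product rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary branching process with an oscillating extinction rate has been proposed by Pausch, Garcia-Millan and Pruessner as a model of neuronal avalanches. Their field theory gives all factorial moments, the survival probability and the avalanche shape to first order in the amplitude. We give an elementary proof of these formulae that is exact in the amplitude. It starts from Kendall's classical law for the particle number, written so that every tail probability is a monomial in two functions of time. The master equation is then the product rule for that monomial, and its verification needs no generating function or nonlinear equation. The argument holds for one initial particle and any continuous, non-negative rates of binary branching and extinction.

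## I. Introduction

Cortical activity comes in bursts, called *neuronal avalanches*, whose statistics resemble those of a critical branching process [1]. At constant rates, the mean profile of a critical binary avalanche of given duration is a parabola [2,3]. Recorded profiles, however, are modulated by γ-oscillations [4].

Pausch, Garcia-Millan and Pruessner [5] account for this by making the extinction rate periodic. Their central result is a formula for every factorial moment of the particle number, to first order in the amplitude [5, Eq. (12)]. From it they obtain the survival probability and the *avalanche shape*. The derivation uses a Doi–Peliti path integral, the tree enumeration of [3], and several resummations.

The distribution of the particle number is much older. Kendall [6] found it for general time-dependent rates by solving a partial differential equation for the generating function; see also [7, Sec. 4.2]. The shortest derivation known to us uses the backward equation. It derives a Riccati equation for the generating function, linearises it by a substitution, and expands the solution (see, e.g., [8]). Other derivations use Lie algebras [9] or the contour of the genealogical tree [10]. For constant rates, it is remarked in [3] that the answer can be checked in the master equation.

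Can that check be made short enough to replace the derivation, even when the rates vary? We show in Sec. II that for suitably parametrised tail probabilities it takes one line. We then obtain the moments, Sec. III, the covariance, Sec. IV A, the survival probability, Sec. IV B, and the shape, Sec. IV C. The approaches are compared in Sec. V. None of the cited results is used in the proofs.

## II. Model

Each particle independently splits in two at rate $q(t)$ and disappears at rate $\epsilon(t)$. Both rates are continuous and non-negative. The particle number $N(t)$ starts from $N(t_0)=1$. The master equation for $P_n(t)=P(N(t)=n)$ is

$$
\dot P_n=J_{n-1}-J_n,\qquad J_n=nq\,P_n-(n+1)\epsilon\,P_{n+1},\qquad J_{-1}=0, \tag{1}
$$

where $J_n$ is the probability current from $n$ to $n+1$. The *oscillating model* of [5] is the case

$$
q(t)=q_2=sp_2,\qquad \epsilon(t)=s\,(p_0-A\sin\nu t), \tag{2}
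$$

with $s,\nu>0$, probabilities $p_0+p_2=1$, and $|A|\le p_0$. Its mass $r=s(p_0-p_2)$ may have either sign.

Define $x(t)$ and $y(t)$ by the linear equations

$$
\dot x=q\,(y-x),\qquad \dot y=\epsilon\,(y-x),\qquad x(t_0)=0,\quad y(t_0)=1 . \tag{3}
$$

Subtracting them gives $y-x=1/\alpha$. One integration then gives $x=\beta/\alpha$ and $y=(1+\beta)/\alpha$, where

$$
\alpha(t_0,t)=\exp\int_{t_0}^t(q-\epsilon)\,\mathrm dt',\qquad
\beta(t_0,t)=\int_{t_0}^t q(t')\,\alpha(t',t)\,\mathrm dt' . \tag{4}
$$

In particular $0\le x<y$ and $y\ge1$. In these variables, Kendall's law reads

$$
\boxed{\;P(N(t)>n)=\frac{x^n}{y^{n+1}},\qquad n=0,1,2,\dots\;} \tag{5}
$$

with $x^0=1$.

To prove it, note that the right-hand side is the tail of the probability distribution

$$
\pi_0=1-\frac1y,\qquad \pi_n=\frac{(y-x)\,x^{n-1}}{y^{n+1}}\quad(n\ge1),
$$

which is concentrated at $n=1$ when $t=t_0$. By the product rule and Eq. (3),

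$$
\frac{\mathrm d}{\mathrm dt}\,\frac{x^n}{y^{n+1}}
=n\,\frac{\dot x\,x^{n-1}}{y^{n+1}}-(n+1)\,\frac{\dot y\,x^n}{y^{n+2}}
=nq\,\pi_n-(n+1)\epsilon\,\pi_{n+1}, \tag{6}
$$

where the first term is absent for $n=0$. This is the current $J_n$: the numerator supplies branching and the denominator supplies extinction. Taking differences in $n$ shows that $\pi$ solves Eq. (1). Equation (5) follows by the standard uniqueness of the solution, whose short proof is included in App. A.

The next two sections state the consequences of Eq. (5), and Apps. B and C contain their derivations. Formulae involving $A$ or $r$ refer to the oscillating model, and the others hold for general rates. Expansions in $A$ are taken at fixed times and fixed values of the other parameters.

## III. Moments

### A. Exact Moments

For every $n\ge1$, the factorial moment $g_n=\mathbb E[N(N-1)\cdots(N-n+1)]$ is

$$
g_n(t_0,t)=n!\,\alpha\,\beta^{\,n-1}, \tag{7}
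$$

as shown in App. B 1. Ordinary moments follow from $\mathbb E[N^n]=\sum_{\ell=1}^n\left\{{n\atop\ell}\right\}g_\ell$, with Stirling numbers of the second kind. In particular,

$$
\mathbb E[N(t)]=\alpha,\qquad \mathbb E[N^2(t)]=\alpha\,(1+2\beta). \tag{8}
$$

In the oscillating model,

$$
\alpha=e^{-r(t-t_0)+Au},\qquad
u(t_0,t)=s\int_{t_0}^t\sin(\nu t')\,\mathrm dt'=\frac s\nu(\cos\nu t_0-\cos\nu t), \tag{9}
$$

so Eq. (8) gives [5, Eqs. (6) and (7)].

### B. n-th Moment to First Order

Write $\Delta=t-t_0>0$. At $A=0$, the functions in Eq. (4) are $\alpha_0=e^{-r\Delta}$ and $\beta_0=q_2(1-e^{-r\Delta})/r$. Quotients at $r=0$ are read as limits. Differentiating Eq. (4) in $A$, App. B 2, gives $\beta=\beta_0(1+Av)+\mathcal O(A^2)$, with

$$
v(t_0,t)=s\int_0^{\Delta}\sin\big(\nu(t-t')\big)\,\frac{e^{-rt'}-e^{-r\Delta}}{1-e^{-r\Delta}}\,\mathrm dt' . \tag{10}
$$

Equation (7) contains one factor $\alpha$ and $n-1$ factors $\beta$. Therefore

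$$
g_n(t_0,t)=n!\,\alpha_0\beta_0^{\,n-1}\Big[1+A\big(u+(n-1)v\big)\Big]+\mathcal O(A^2). \tag{11}
$$

This is the central result [5, Eqs. (10)–(12)], for all $n$, $t_0$ and $r$.

### C. Moments at Criticality

From here on, the main text takes $t_0=0$. Put $\kappa=As/\nu$ and $c=q_2e^{-\kappa}I_0(\kappa)$, where $I_0(\kappa)=\frac1{2\pi}\int_0^{2\pi}e^{\kappa\cos\theta}\,\mathrm d\theta$. At $r=0$ and as $t\to\infty$, App. B 3 gives

$$
\mathbb E[N^n(t)]=n!\,(ct)^{n-1}\,e^{n\kappa(1-\cos\nu t)}\,\big(1+\mathcal O(1/t)\big). \tag{12}
$$

For $A\neq0$, the oscillations therefore persist in every moment.

## IV. Further Observables

### A. Covariance

For $0\le t_1\le t_2$, App. C 1 gives

$$
\operatorname{Cov}\big(N(t_1),N(t_2)\big)=\alpha(0,t_2)\,\big[1+2\beta(0,t_1)-\alpha(0,t_1)\big]. \tag{13}
$$

This is [5, Eq. (18)], except that $A$ is printed there with the opposite sign. At $t_1=t_2$, the sign in Eq. (13) is the one that agrees with [5, Eqs. (6) and (7)].

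### B. Survival Probability

The probability $P_s(t)=P(N(t)>0)$ is the case $n=0$ of Eq. (5),

$$
P_s(t)=\frac1{y(t)}=\frac{\alpha}{1+\beta}. \tag{14}
$$

Inserting the expansions of $\alpha$ and $\beta$ gives

$$
P_s(t)=\frac{\alpha_0}{1+\beta_0}\big(1+Aw(t)\big)+\mathcal O(A^2),\qquad
w=u-\frac{\beta_0v}{1+\beta_0}. \tag{15}
$$

With $\beta_0v$ from App. B 2, this is [5, Eq. (C13)]. At $r=0$ it becomes [5, Eq. (19)],

$$
P_s(t)=\frac1{1+q_2t}\left[1+\frac{As}{\nu}\left(1-\frac{\cos\nu t+(q_2/\nu)\sin\nu t}{1+q_2t}\right)\right]+\mathcal O(A^2). \tag{16}
$$

For every admissible amplitude, the avalanche dies out almost surely if and only if $r\ge0$, App. C 2. The critical point is thus not shifted. For $r<0$,

$$
\lim_{t\to\infty}P_s(t)=\left[q_2\int_0^\infty e^{rt-Au(0,t)}\,\mathrm dt\right]^{-1}
=-\frac r{q_2}\left(1+\frac{As\nu}{r^2+\nu^2}\right)+\mathcal O(A^2). \tag{17}
$$

This proves [5, Eq. (21)], which rests there on an assumed analytic continuation in $r$. At fixed $A$, $s$ and $\nu$, the limit is of order $|r|$ as $r\to0^-$, so the onset of survival is continuous.

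### C. Avalanche Shape

#### 1. Fixed duration

Let $0\le t<T$ and $\epsilon(T)>0$, so that the time of death has positive density $-\dot P_s(T)$ at $T$. The shape $V(t,T)$ is the mean of $N(t)$ given death at time $T$. As in [3,5], it is

$$
V(t,T)=\frac{\partial_T\,\mathcal S(t,T)}{-\dot P_s(T)},\qquad
\mathcal S(t,T)=\mathbb E\big[N(t)\,\mathbf 1_{\{N(T)=0\}}\big]. \tag{18}
$$

In App. C 3 we find

$$
V(t,T)=1+2\beta(0,t)\left(1-\frac{P_s(T)}{P_s(t)}\right). \tag{19}
$$

The constant-rate formula [3, Eq. (52)] therefore keeps its form when the rates vary.

Let $R_0$ be the value of $P_s(T)/P_s(t)$ at $A=0$. With $\beta_0$ and $v$ evaluated at $(0,t)$, Eq. (15) gives

$$
V=1+2\beta_0(1-R_0)+2A\beta_0\Big[(1-R_0)\,v-R_0\big(w(T)-w(t)\big)\Big]+\mathcal O(A^2). \tag{20}
$$

This is the first-order shape of [5, App. C 3] in explicit form.

#### 2. Long critical avalanches

At $r=0$ and as $T\to\infty$, uniformly in $\tau\in[0,1)$,

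$$
V(\tau T,T)=2q_2I_0(\kappa)\;T\,\tau(1-\tau)\;e^{-\kappa\cos(\nu\tau T)}+\mathcal O(1). \tag{21}
$$

To leading order, the shape is a parabola multiplied by a periodic factor. The relative height of the humps found in [5] does not decay with the duration.

## V. Discussion and Conclusion

The first-order formulae of [5] are Taylor expansions of Eqs. (7), (14) and (19). Given the one-line identity (6), the moments and the shape each require one elementary series, and the survival probability requires none. These series have non-negative terms and converge for all admissible parameters. In contrast, the alternating sum of factorial moments used for $P_s$ in [5] converges only for $\beta<1$ and has to be continued beyond that range.

The law (5) is Kendall's, and the simplification lies in how it is proved. Compared with [6–8], there is no generating-function equation to derive, no Riccati equation or characteristics to solve, and no coefficient to extract. The price is that the monomial has to be written down first. Once it is, Eq. (3) can be read off by matching the two terms of the product rule with those of the current. Passing from probabilities to tails is itself a familiar device, which underlies Siegmund duality [11].

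The argument is specific to binary branching, the case calculated in [5]. We have not addressed two observations of [5] that are not stated there as proved: the resemblance to recordings, and the apparent return of the parabola after averaging over durations. For a quantitative comparison with data, Eq. (19) has the advantage of remaining exact at large amplitudes.

## Appendix A: Uniqueness of the Distribution

We show that $P_n=\pi_n$ by the classical minimal-solution argument, which goes back to Feller [12].

For $L\ge1$ and $0\le n\le L$, let $P_n^L(t)$ be the probability that $N(t)=n$ and that $N$ has not yet exceeded $L$. These functions solve the finite linear system obtained from Eq. (1) by dropping the inflow $(L+1)\epsilon P_{L+1}$ into state $L$.

The vector $(\pi_0,\dots,\pi_L)$ solves the same system with the same initial value and an additional source $(L+1)\epsilon\pi_{L+1}\ge0$. The entries of the system's propagator are probabilities, hence non-negative. Variation of constants therefore gives $P_n^L\le\pi_n$.

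The probability of exceeding $L$ by time $t$ is then

$$
\int_{t_0}^tLq\,P_L^L\,\mathrm dt'\le\int_{t_0}^tLq\,(x/y)^{L-1}\,\mathrm dt' .
$$

This tends to $0$ as $L\to\infty$, because $\max_{[t_0,t]}x/y<1$. So the process does not explode, and $P_n=\lim_LP_n^L\le\pi_n$. Both $P$ and $\pi$ sum to $1$, so they are equal.

## Appendix B: Derivation of the Moments

### 1. Factorial moments

Take expectations in $\binom Nn=\sum_{k\ge0}\binom k{n-1}\mathbf 1_{\{N>k\}}$. Equation (5) and the binomial series give

$$
\frac{g_n}{n!}=\sum_{k\ge n-1}\binom k{n-1}\frac{x^k}{y^{k+1}}=\frac{x^{n-1}}{(y-x)^n}=\alpha\beta^{n-1},
$$

which is Eq. (7).

### 2. First order in the amplitude

By Eqs. (4) and (9), $\beta=q_2\int_{t_0}^te^{-r(t-t')+Au(t',t)}\,\mathrm dt'$, an entire function of $A$. Differentiate, insert the integral defining $u$, and exchange the order of integration:

$$
\begin{aligned}
\partial_A\beta\big|_{A=0}
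&=q_2s\int_{t_0}^t\sin(\nu t'')\int_{t_0}^{t''}e^{-r(t-t')}\,\mathrm dt'\,\mathrm dt''\\
&=\frac{q_2s}{r}\int_{t_0}^t\sin(\nu t'')\big(e^{-r(t-t'')}-e^{-r\Delta}\big)\,\mathrm dt'' .
\end{aligned}
$$

After the substitution $t''\mapsto t-t''$, this is $\beta_0v$ with $v$ as in Eq. (10). For $t_0=0$ the integral equals

$$
\beta_0v=
\begin{cases}
\dfrac{q_2s}{r}\left[\dfrac{r\sin\nu t-\nu\cos\nu t+\nu e^{-rt}}{r^2+\nu^2}-e^{-rt}\,\dfrac{1-\cos\nu t}{\nu}\right],& r\ne0,\\[3mm]
\dfrac{q_2s}{\nu^2}\,(\sin\nu t-\nu t\cos\nu t),& r=0 .
\end{cases} \tag{B1}
$$

### 3. Large times at criticality

For $r=0$ and $t_0=0$, the function $\dot x=q_2e^{-\kappa(1-\cos\nu t)}$ is periodic with mean $c>0$, and $y-x$ is bounded. Hence

$$
x(t)=ct+\mathcal O(1),\qquad y(t)=ct+\mathcal O(1), \tag{B2}
$$

uniformly in $t\ge0$. Now $g_\ell=\ell!\,\alpha^\ell x^{\ell-1}$, and $\alpha$ is bounded above and away from zero. The term $\ell=n$ therefore dominates $\mathbb E[N^n]$ with relative error $\mathcal O(1/t)$, which proves Eq. (12).

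## Appendix C: Derivation of the Further Observables

### 1. Covariance

By Eq. (8), each particle alive at $t_1$ has on average $\alpha(t_1,t_2)$ descendants at $t_2$. Thus

$$
\mathbb E[N(t_1)N(t_2)]=\alpha(t_1,t_2)\,\mathbb E[N^2(t_1)]=\alpha(0,t_2)\big(1+2\beta(0,t_1)\big).
$$

Subtracting $\alpha(0,t_1)\alpha(0,t_2)$ gives Eq. (13).

### 2. Survival at large times

In the oscillating model, $y=1/\alpha+x$ reads

$$
\frac1{P_s(t)}=e^{rt-Au(0,t)}+q_2\int_0^te^{rt'-Au(0,t')}\,\mathrm dt',\qquad |Au|\le2|\kappa| .
$$

For $r>0$ the first term diverges, and for $r=0$ the second does. For $r<0$ the first term tends to zero and the second converges. This gives the first equality in Eq. (17), and shows that the limit of $P_s$ lies between $e^{-2|\kappa|}|r|/q_2$ and $e^{2|\kappa|}|r|/q_2$.

Since $u$ is bounded, we may expand in $A$ under the integral. The second equality in Eq. (17) then follows from

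$$
\int_0^\infty e^{rt}u(0,t)\,\mathrm dt=\frac{s\nu}{|r|\,(r^2+\nu^2)} .
$$

For $r>0$ and $t\to\infty$, Eqs. (15) and (B1) give

$$
w(t)=\frac s\nu(1-\cos\nu t)+\frac{sq_2}{r+q_2}\,\frac{\nu\cos\nu t-r\sin\nu t}{r^2+\nu^2}+o(1).
$$

The second term is omitted from the asymptote [5, Eq. (20)], although it is contained in the full formula [5, Eq. (C13)].

### 3. Avalanche shape

Write $x,y,\alpha,\beta$ for the values at time $t$, and put $Y=y(T)=1/P_s(T)$.

The differential equations (3) are unchanged when both functions are shifted by the same constant or scaled by the same factor. Subtracting $x$ and dividing by $y-x$ therefore gives the solution started at time $t$. By Eq. (14), a particle alive at $t$ has no descendants at $T$ with probability

$$
z=1-\frac{y-x}{Y-x}=\frac{Y-y}{Y-x}.
$$

As in [2,13], we condition on $N(t)$ and use the independence of the particles' descendants. Since $y-xz=Y(y-x)/(Y-x)$,

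$$
\mathcal S=\sum_{n\ge1}n\,\pi_n\,z^n=\frac{(y-x)\,z}{(y-xz)^2}
=\alpha\,\big(1-xP_s(T)\big)\big(1-yP_s(T)\big). \tag{C1}
$$

This depends on $T$ only through $P_s(T)$, so Eq. (18) becomes

$$
V=-\frac{\partial\mathcal S}{\partial P_s(T)}=\alpha\,\big(x+y-2xy\,P_s(T)\big)=1+2\beta\,\big(1-yP_s(T)\big).
$$

As $y=1/P_s(t)$, this is Eq. (19).

At $r=0$, Eq. (B2) gives $1-y(\tau T)/y(T)=1-\tau+\mathcal O(1/T)$ and $\beta(0,\tau T)=\alpha(0,\tau T)\,c\tau T+\mathcal O(1)$, uniformly in $\tau$. Inserting these into Eq. (19) proves Eq. (21).

To compare with the notation of [5], put $a=\alpha(t,T)$, $b=\beta(t,T)$ and $D=1+b+a\beta$. From $1-z=a/(1+b)$ we get $P_s(T)=a\alpha/D$. Multiplying out Eq. (C1) then gives

$$
\mathcal S=\alpha-\frac{a\alpha}{D}\left[1+\beta\left(2-\frac{a(1+\beta)}{D}\right)\right].
$$

This is the expression derived in [5, App. C 3] for $A=0$, now valid at every admissible amplitude. The first-order correction given there is the chain rule applied to its four arguments $\alpha$, $\beta$, $a$ and $b$.

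## References

[1] J. M. Beggs and D. Plenz, J. Neurosci. **23**, 11167 (2003).

[2] J. P. Gleeson and R. Durrett, Nat. Commun. **8**, 1227 (2017); arXiv:1612.06477.

[3] R. Garcia-Millan, J. Pausch, B. Walter and G. Pruessner, Phys. Rev. E **98**, 062107 (2018); arXiv:1808.08418.

[4] S. R. Miller, S. Yu and D. Plenz, Sci. Rep. **9** (2019), doi:10.1038/s41598-019-52326-y.

[5] J. Pausch, R. Garcia-Millan and G. Pruessner, *Time-dependent branching processes: a model of oscillating neuronal avalanches*, Sci. Rep. **10** (2020); arXiv:2003.03302. Equation numbers and corrections refer to the arXiv version of March 2020.

[6] D. G. Kendall, Ann. Math. Statist. **19**, 1 (1948).

[7] S. Bossert and P. Pfaffelhuber, *The fixation probability and time for a doubly beneficial mutant*, arXiv:1610.06613.

[8] Neher laboratory, online note on branching processes with time-dependent rates (2017), neherlab.org/201712_general_branching_process.html.

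[9] J. Ohkubo, *Lie algebraic discussions for time-inhomogeneous linear birth-death processes with immigration*, arXiv:1404.5085.

[10] A. Lambert and T. Stadler, Theor. Popul. Biol. **90**, 113 (2013); arXiv:1308.1289.

[11] D. Siegmund, Ann. Probab. **4**, 914 (1976).

[12] W. Feller, Trans. Amer. Math. Soc. **48**, 488 (1940).

[13] T. P. Handford, F. J. Pérez-Reche and S. N. Taraskin, *Mechanisms of evolution of avalanches in regular graphs*, arXiv:1302.7027.
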